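# Coupled Spherical Integrals at All Temperatures: A Variational Formula at Sublinear Rank and Uncomputability at Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical integrals over coupled Haar matrices of dimension $N$ are studied at arbitrary temperature. Bohnacker and Müller postulated that their exponent is an integrated operator valued R-transform, and later proved this in a high-temperature regime. We prove a variational formula for all bounded couplings, any number of coupled integrals and every rank $o(N)$. The postulated formula, read with the R-transform of the finite matrix, is then asymptotically an upper bound. At rank one it is exact for all bounded couplings if and only if at most two real or three complex spheres are coupled. For finitely many integrals with strongly convergent inner matrices and column-wise couplings, it is exact at every rank $o(N)$. At linear rank, no algorithm can approximate the exponent, already for a single integral whose inner matrix depends on the column.

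## I. Introduction

Large system analysis of communication networks rests on averages over random channel matrices. For rotation invariant channels such an average is a Harish-Chandra–Itzykson–Zuber (HCIZ) integral. At rank one and high temperature its exponent is an integral of the R-transform, a relation known as the Free Fourier Transform [3]. For one integral with one inner matrix, the other regimes are also understood: low temperature [3], finite rank [4], sublinear rank [5], [6] and linear rank [7], where a convergent numerical scheme exists [8].

The analysis of blind user identification by Bohnacker and Müller [1] requires more. Two spin glasses share their disorder, which couples two HCIZ integrals, and the inner matrices change from column to column. An Operator Valued Free Fourier Transform is postulated in [1] for these integrals. It is proved in [2] for finitely many integrals, R-cyclic couplings, small weights and rank $O(N^{1/2-\epsilon})$. Low temperature, outliers, rank $o(N)$ and unequal dimensions are left open there. General multi-matrix integrals are known at high temperature [9], and the localized phase of a rank-one non-Hermitian integral is analyzed in [10].

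In this work the restriction to high temperature is removed.

- Theorem 1 gives the exponent at every sublinear rank, for any bounded coupling and any number of integrals. It also covers Lipschitz potentials that are not quadratic.
- Theorem 2 gives three conditions under which the exponent equals the postulated formula, and counterexamples outside them.
- Theorem 3 treats non-commuting weights of rank $o(N)$, for inner matrices without outliers whose limit generates an exact C\*-algebra.
- Theorem 4 shows that no computable formula exists at linear rank.

The other non-rigorous steps of the replica computation in [1] are not addressed.

Several ideas are borrowed. The split into a mean and a bulk term follows the Thouless–Anderson–Palmer approach, made rigorous for one sphere in [11]. Gaussian approximation of high-dimensional spins goes back to [12]. For finitely many vectors without outliers, the log-determinant large deviations of [13] are closely related. Our upper bound uses the measure decomposition of Eldan [14]. Theorem 4 relies on MIP\*=RE [15], whose use for uncomputability in tracial problems appears in [16], and on an encoding of games by graphs as in [17].

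## II. Problem Formulation

### A. System Model

Let $\mathbb F=\mathbb R$ and $b=1$, or $\mathbb F=\mathbb C$ and $b=2$. Consider independent Haar orthogonal or unitary matrices $U_1,\dots,U_L$ of dimensions $N_l$. The first $\nu_l$ columns of each $\sqrt{N_l}\,U_l$ are stacked into one vector

$$x\in\mathbb F^n=\bigoplus_l\mathbb F^{\nu_l}\otimes\mathbb F^{N_l},\qquad n=\sum_lN_l\nu_l .$$

Its law is denoted by $\mu$. The small parameter is $\delta=\max_l\nu_l/N_l$.

We write $\tau$ for the normalized trace, $\|S\|_p=(\tau|S|^p)^{1/p}$, and $\|S\|$ for the operator norm. Let $\mathcal B$ be the algebra of matrices $\bigoplus_lB_l\otimes\mathbb I_{N_l}$ and $\mathcal E$ the orthogonal projection onto $\mathcal B$. The map $\mathcal E$ is an average of conjugations by unitaries that commute with $\mathcal B$. It therefore preserves positivity and $\tau$, and contracts all these norms. For vectors $w,y$ with columns $w_{li},y_{lj}$, the $l$-th block of $\mathcal E(wy^*)$ has entries

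$$y_{lj}^*w_{li}/N_l. \tag{1}$$

Hence $\mu$ is the uniform law on $\{x:\mathcal E(xx^*)=\mathbb I\}$.

Given $n\times n$ matrices with $\|A_j\|\le1$ and a real function $f$, the Hamiltonian is

$$\mathcal H(S)=f\big(\mathcal E(A_1S),\dots,\mathcal E(A_dS)\big),\qquad |f(B)-f(B')|\le\frac Kd\sum_j\|B_j-B_j'\|_1 . \tag{2}$$

We aim to compute

$$F(\mathcal H)=\frac{2}{bn}\log\int\exp\Big\{\frac{bn}{2}\mathcal H(xx^*)\Big\}\,d\mu(x). \tag{3}$$

The inverse temperature is absorbed in $K$, which is arbitrary. For fixed $L$ and equal $N_l,\nu_l$, the class (2) includes the real part of the normalized trace of any fixed polynomial in the $\nu\times\nu$ corners of matrices $U_l^*TU_k$ with $T$ bounded.

The main case is $\mathcal H(S)=\tau(ZS)$ with $Z=Z^*$. Then $d=1$, $K=\|Z\|$, and we write $F(Z)$. The integrals of [1], [2] have $N_l=N$, $\nu_l=\nu$ and are *column-wise*:

$$x^*Zx=\sum_{r=1}^\nu x_r^*Z_rx_r, \tag{4}$$

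where $x_r\in\mathbb F^{LN}$ collects the $r$-th columns.

### B. An Intuition for Condensation

A Gaussian vector with bounded covariance $C$ and $\mathcal EC=\mathbb I$ nearly satisfies $\mathcal E(xx^*)=\mathbb I$. This suggests maximizing energy plus entropy over $C$, which yields the R-transform.

At low temperature the maximizer may put a finite share of the power into a few directions. The constraint then holds only on average. A covariance can spread this power over a matrix of any rank, whereas a state of the system has a single mean vector. The correct formula has to separate this condensate from the bulk.

### C. The Operator Valued Free Fourier Transform

For $P\in\mathcal B$ and $\kappa\in[2,\infty]$ define

$$\Psi_\kappa(Z,P)=\sup\{\tau(ZC)+\tau\log C:\ 0\prec C\preceq\kappa\mathbb I,\ \mathcal EC=P\}, \tag{5}$$

and set $\Psi(Z)=\Psi_\infty(Z,\mathbb I)$.

Let $\phi_\kappa(\lambda)=\sup_{0<c\le\kappa}(\log c-c\lambda)$, with maximizer $c_\kappa(\lambda)=1/\max(\lambda,1/\kappa)$. Thus $\phi_\infty(\lambda)=-1-\log\lambda$ for $\lambda>0$, and $+\infty$ otherwise. For finite $\kappa$, the function $\phi_\kappa$ is decreasing and $\kappa$-Lipschitz, and it equals $\phi_\infty$ on $[1/\kappa,\infty)$. From now on $\Lambda$ denotes a self-adjoint element of $\mathcal B$.

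**Lemma 1 (Duality).** *If $p\mathbb I\preceq P\preceq\mathbb I$ with $p>0$, then*

$$\Psi_\kappa(Z,P)=\min_\Lambda\{\tau(\Lambda P)+\tau\phi_\kappa(\Lambda-Z)\}. \tag{6}$$

*At a minimizer, $C=c_\kappa(\Lambda-Z)$ attains (5), and $\|\Lambda\|_1$ is bounded in terms of $p$ and $\|Z\|$ only.*

*Proof.* Hadamard's inequality in an eigenbasis of $\Lambda-Z$ gives
$$\tau\log C-\tau((\Lambda-Z)C)\le\tau\phi_\kappa(\Lambda-Z)$$
for all $0\prec C\preceq\kappa\mathbb I$. This proves "$\le$" in (6).

With $C=P-\frac p2\operatorname{sgn}\Lambda$, it also shows that the objective in (6) is at least $\frac p2\|\Lambda\|_1+\log\frac p2-\frac32\|Z\|$. A minimizer therefore exists. For $\kappa=\infty$ it satisfies $\Lambda\succ Z$. Stationarity reads $\mathcal Ec_\kappa(\Lambda-Z)=P$, which gives equality. The bound on $\Lambda$ follows from $\Psi_\kappa\le\|Z\|$. ∎

By strict convexity and rescaling, every $P\succ0$ in $\mathcal B$ has a unique $\Lambda\succ Z$ with $\mathcal E(\Lambda-Z)^{-1}=P$. The formula $R_Z(P)=\Lambda-P^{-1}$ thus extends the operator valued R-transform of the finite matrix $Z$ to the whole positive cone.

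Let $C_w=(\Lambda_w-wZ)^{-1}$ be the unique maximizer for $\Psi(wZ)$. Then
$$\frac{d}{dw}\Psi(wZ)=\tau(ZC_w)=\frac{\tau(\Lambda_w)-1}{w}=\tau R_Z(w\mathbb I).$$
Integrating, and replacing $Z$ by $P^{1/2}ZP^{1/2}$, gives

$$\Psi(P^{1/2}ZP^{1/2})=\int_0^1\tau\big(R_Z(wP)P\big)\,dw. \tag{7}$$

For column-wise couplings, the direct sum of the $\nu$ stationary points is stationary, so $\Psi(Z)=\frac1\nu\sum_r\Psi(Z_r)$. Up to the sign of $Z$, Proposition 1 and Claims 1 and 2 of [1] therefore take the form $F(Z)=\Psi(Z)+o(1)$.

## III. The Entropy Computations

### A. Gaussian Ansatz

Define

$$\Phi_\kappa(\mathcal H)=\sup\{\mathcal H(mm^*+C)+\tau\log C\}, \tag{8}$$

where $m\in\mathbb F^n$, $0\prec C\preceq\kappa\mathbb I$ and $\mathcal E(mm^*+C)=\mathbb I$.

**Theorem 1 (Exponent at All Temperatures).** *For all $L$, $N_l$, $\nu_l$, every Hamiltonian (2) and every finite $\kappa\ge2$,*

$$|F(\mathcal H)-\Phi_\kappa(\mathcal H)|\le13(K+d)\big(\kappa^{-1/2}+\sqrt{\kappa\delta}\big).$$

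*In particular, for $\delta\le1/4$ and $\kappa=\delta^{-1/2}$,*

$$F(Z)=\sup_m\Big\{\frac{m^*Zm}{n}+\Psi_\kappa\big(Z,\mathbb I-\mathcal E(mm^*)\big)\Big\}+O\big((1+\|Z\|)\,\delta^{1/4}\big). \tag{9}$$

The error does not depend on $L$, and no convergence of $Z$ is assumed. The next two subsections prove the theorem. Complex Gaussians are circularly symmetric about their mean, $\gamma$ is the standard Gaussian law, and $\mathrm{KL}$ is relative entropy.

### B. The Lower Bound

Let $\pi(y)=\mathcal E(yy^*)^{-1/2}y$ be the blockwise polar projection. Under $\gamma$, the vector $\pi(y)$ has law $\mu$ and is independent of $\mathcal E(yy^*)$.

**Lemma 2 (Rounding).** *Let $(m,C)$ be feasible in (8) for some $\kappa\ge1$. Let $y\sim\mathcal N(m,C)$, $S=mm^*+C$ and $x=\pi(y)$. For $\|A\|\le1$,*

$$\mathbb E\|\mathcal E(A(yy^*-S))\|_2^2\le4\kappa\delta,\qquad\mathbb E\|yy^*-xx^*\|_1\le4\sqrt{\kappa\delta}.$$

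*Proof.* Put $w=Ay$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(y_{lj}^*w_{li})\le2\kappa\,\mathbb E\big(|y_{lj}|^2+|w_{li}|^2\big).$$
By (1), the first expectation is the sum of these variances with weights $1/(nN_l)$. It is at most $2\kappa\delta\,\mathbb E(|y|^2+|w|^2)/n\le4\kappa\delta$.

With $Q=\mathcal E(yy^*)$ we have
$$|y-x|^2=n\|Q^{1/2}-\mathbb I\|_2^2\le n\|Q-\mathbb I\|_2^2 .$$
The second claim follows from $n\|yy^*-xx^*\|_1\le|y-x|(|y|+|x|)$, the first claim with $A=\mathbb I$, and Cauchy–Schwarz. ∎

By data processing and $\tau S=1$,
$$\mathrm{KL}(x\|\mu)\le\mathrm{KL}(y\|\gamma)=-\frac{bn}2\tau\log C.$$
Lemma 2 and (2) give $\mathbb E\mathcal H(xx^*)\ge\mathcal H(S)-6K\sqrt{\kappa\delta}$. The Gibbs variational principle yields

$$F(\mathcal H)\ge\Phi_\kappa(\mathcal H)-6K\sqrt{\kappa\delta}. \tag{10}$$

### C. The Upper Bound

*Lifting.* Now let $x$ follow the Gibbs measure of (3), so that
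$$F=\mathbb E\mathcal H(xx^*)-\frac2{bn}\mathrm{KL}(x\|\mu).$$
Take an independent $g\sim\gamma$, and set $Q=\mathcal E(gg^*)$ and $y=Q^{1/2}x$. As in Lemma 2,

$$\mathbb E\|Q^{1/2}-\mathbb I\|_2^2\le4\delta,\qquad\mathbb E\|yy^*-xx^*\|_1\le4\sqrt\delta. \tag{11}$$

Let $O$ be a noisy observation of $x$, with $(x,O)$ independent of $Q$. Let $m$ and $C$ be the conditional mean and covariance of $y$ given $O$, and put $S=mm^*+C$. Then $\mathcal ES=\mathbb EQ=\mathbb I$ for every value of $O$.

Given $O$, the relative entropy of $y$ with respect to $\gamma$ equals that of $x$ with respect to $\mu$. Gaussians maximize entropy, so the chain rule gives

$$\mathrm{KL}(x\|\mu)\ge-\frac{bn}2\,\mathbb E\,\tau\log C-I(x;O). \tag{12}$$

With no observation, (11), (12) and $C\preceq S$ already show

$$F(Z)\le\Psi(Z)+4\|Z\|\sqrt\delta. \tag{13}$$

*Side information.* Let $B_j=\mathcal E(A_jxx^*)$. By (1) and Bessel's inequality, $\|B_j\|_2\le1$. Choose

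$$O=\big(B_1+\sqrt\delta\,G_1,\dots,B_d+\sqrt\delta\,G_d,\ \sqrt t\,x+g'\big).$$

Here $g'\sim\gamma$, the $G_j$ are isotropic Gaussians in $\mathcal B$ with $\mathbb E\|G_j\|_2^2=1$, and all noises are independent. The real dimension of $\mathcal B$ is at most $b\delta n$. The Gaussian capacity bound thus gives

$$\frac2{bn}I(x;O)\le d\,\delta\log(1+1/\delta)+t\le d\sqrt\delta+t. \tag{14}$$

Also $\mathbb E\|B_j-\mathbb E[B_j|O]\|_2^2\le\delta$. Together with (2) and (11), this implies

$$\mathbb E\mathcal H(xx^*)\le\mathbb E\mathcal H(S)+5K\sqrt\delta. \tag{15}$$

Let $\Sigma_t=\operatorname{Cov}(x|O)$. For bounded real vectors in a Gaussian channel,
$$\frac d{dt}\mathbb E\tau\Sigma_t=-\mathbb E\tau\Sigma_t^2,$$
see [14], [18]. We apply this conditionally on the first $d$ observations and obtain $\int_0^\infty\mathbb E\tau\Sigma_t^2\,dt\le1$. The same bound holds for complex $x$, because $\Sigma_t$ is the complex-linear part of the real covariance of $\sqrt2\,x$. We fix $t\le\kappa^{-1/2}$ such that $\mathbb E\tau\Sigma_t^2\le\kappa^{1/2}$.

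*Truncation.* Put $\bar Q=\mathbb EQ^{1/2}\preceq\mathbb I$. Given $(x,O)$, the vector $(Q^{1/2}-\bar Q)x$ has mean zero. Hence $C=\bar Q\Sigma_t\bar Q+C_0$, where $C_0\succeq0$ and $\tau C_0\le4\delta$ by (11).

Let $C_+=(C-(\kappa-1)\mathbb I)_+$. The trace of the positive part is subadditive, and $(\lambda-\kappa+1)_+\le\lambda^2/(2\kappa)$. Therefore
$$\mathbb E\tau C_+\le\tfrac12\kappa^{-1/2}+4\delta .$$

Set $C'=C-C_++\mathcal EC_+$. Since $\mathcal EC_+\preceq\mathcal EC\preceq\mathbb I$, the pair $(m,C')$ is feasible in (8). Moreover,
$$\|C'-C\|_1\le2\tau C_+,\qquad\tau\log C'\ge\tau\log(C-C_+)\ge\tau\log C-\tau C_+ .$$
It follows that $\mathcal H(S)+\tau\log C\le\Phi_\kappa+(2K+1)\tau C_+$. Combining this with (12), (14) and (15),

$$F\le\Phi_\kappa+(13K+4+d)\sqrt\delta+\big(K+\tfrac32\big)\kappa^{-1/2}.$$

With (10), Theorem 1 is proved. ∎

## IV. Results

### A. Finite Rank with Arbitrary Outliers

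At finite rank the cutoff $\kappa$ can be removed. Fix $L$ and $\nu_l=\nu$, and let $N_l=N\to\infty$ with $\|Z\|\le K$. Assume that for every $\Lambda$ the spectral law of $\Lambda-Z$ converges to some $\rho_\Lambda$. This holds when the operator valued moments converge. Define

$$\psi(P)=\inf\Big\{\tau(\Lambda P)-1-\int\log\lambda\,d\rho_\Lambda(\lambda):\ \operatorname{supp}\rho_\Lambda\subset(0,\infty)\Big\},$$

$$g_N(Q)=\max\{m^*Zm/n:\ \mathcal E(mm^*)=Q\}.$$

**Corollary 1 (Condensed Phase).** *Under these assumptions,*

$$F(Z)=\sup_{Q\in\mathcal B,\ 0\preceq Q\prec\mathbb I}\{g_N(Q)+\psi(\mathbb I-Q)\}+o(1).$$

Outliers thus enter only through the ground state energies $g_N$.

*Proof.* For $p\mathbb I\preceq P\preceq\mathbb I$, the minimizers in (6) lie in one compact set, independent of $N$, $\kappa$ and $P$. For fixed $\kappa$ the objectives converge uniformly on this set. Hence $\Psi_\kappa(Z,P)$ converges to
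$$\psi_\kappa(P)=\min_\Lambda\Big\{\tau(\Lambda P)+\int\phi_\kappa\,d\rho_\Lambda\Big\}\le\psi(P).$$

As $\kappa\uparrow\infty$ the objectives increase. By compactness their minima converge to the minimum with $\phi_\infty$. A minimizer of the latter has $\operatorname{supp}\rho_\Lambda\subset[0,\infty)$, so $\Lambda+\epsilon\mathbb I$ is admissible for $\psi$. Thus $\psi_\kappa\uparrow\psi$. Both limits are uniform in $P$, since all these functions have a common Lipschitz constant.

Finally, $\Psi_\kappa(Z,P)\le K+\tau\log P$ and $\Psi_\kappa(Z,\mathbb I)\ge-K$, and the same bounds hold for $\psi$. For small $p$, only $P\succeq p\mathbb I$ matters in either supremum. Apply Theorem 1, letting first $N$ and then $\kappa$ tend to infinity. ∎

### B. Validity of the R-Transform Formula

**Theorem 2 (Operator Valued Free Fourier Transform).** *Let $\delta\to0$ with $\|Z\|$ bounded. Then $F(Z)\le\Psi(Z)+o(1)$. Equality holds up to $o(1)$ in each of the following cases.*

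*(a) $\lambda_{\max}(Z)-\lambda_{\min}(Z)\le1$.*

*(b) All $\nu_l=1$ and $L\le b+1$.*

*(c) $L$ is fixed, $Z$ is column-wise, and $k_N(\epsilon)/\nu\to\infty$ for every $\epsilon>0$. Here $k_N(\epsilon)$ is the least number of eigenvalues of $Z_r-\Lambda\otimes\mathbb I_N$ within $\epsilon$ of the largest one, over all $r$ and all real diagonal $L\times L$ matrices with $\|\Lambda\|\le1/\epsilon$.*

*The bound $1$ in (a) and the bound $b+1$ in (b) cannot be increased. The multiplicity condition in (c) cannot be dropped.*

Case (b) contains Proposition 1 of [1] at every temperature, without R-cyclicity and with arbitrary outliers.

Case (c) gives Claims 1 and 2 of [1] at every rank $o(N)$ for strongly convergent families, that is, families for which traces and norms of all polynomials converge to those of a limit with faithful trace. Haar matrices are an example [19]. Indeed, let the $Z_r$ be combinations of a fixed finite such family with bounded $L\times L$ coefficients. Along any subsequence on which the coefficients and $\Lambda$ converge, the largest eigenvalue tends to the top of the support of the limiting spectral law. Hence $\liminf k_N(\epsilon)/N>0$.

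*Proof.* The upper bound is (13).

(a) After a shift, $0\preceq Z\preceq\mathbb I$. Let $C=(\Lambda-Z')^{-1}$ be the maximizer for $\Psi(Z')$, where $Z'=(1-1/\kappa)Z$. Then $\mathbb I=\mathcal EC\succeq\Lambda^{-1}$, so $\Lambda\succeq\mathbb I$ and $C\preceq\kappa\mathbb I$. Both $F$ and $\Psi$ are 1-Lipschitz in $Z$. By (10),
$$F(Z)\ge\Psi(Z)-2/\kappa-6\sqrt{\kappa\delta}.$$
Take $\kappa=\delta^{-1/2}$.

(b) Split the maximizer for $\Psi(Z)$ as $C_1+C_2$, with $C_1=\min(C,\kappa)$. Maximize $\tau(ZX)$ over the compact convex set $\{X\succeq0:\mathcal EX=\mathcal EC_2\}$, which is defined by $L$ real equations.

We use the rank argument of [20]. If $X$ has rank at least two, the self-adjoint matrices supported on its range form a space of dimension at least $b+2>L$. Such an $X$ is not extreme. So some maximizer has the form $mm^*$.

The pair $(m,C_1)$ is feasible in (8), and $\tau\log C-\tau\log C_1\le\tau C/\kappa=1/\kappa$. Hence $\Phi_\kappa\ge\Psi-1/\kappa$. Apply (10) with $\kappa=\delta^{-1/2}$.

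(c) Set $\kappa=2LN/k_N(\epsilon)$, so that $\kappa\ge2$ and $\kappa\delta\to0$. Let $\Lambda_r$ minimize (6) for $Z_r$ and $P=\mathbb I$. Since $L$ is fixed, Lemma 1 gives $\|\Lambda_r\|\le1/\epsilon$ for small $\epsilon$.

Because $\tau c_\kappa(\Lambda_r-Z_r)=1$, at most $LN/\kappa<k_N(\epsilon)$ eigenvalues of $\Lambda_r-Z_r$ are at most $1/\kappa$. By the definition of $k_N$, this forces $\Lambda_r+\epsilon\mathbb I-Z_r\succeq\mathbb I/\kappa$.

Inserting $\Lambda_r+\epsilon\mathbb I$ into (6) gives $\Psi(Z_r)\le\Psi_\kappa(Z_r,\mathbb I)+\epsilon$. Now use (10) with $m=0$ and the direct sum of the $\nu$ maximizers, and let $\epsilon\downarrow0$.

*Sharpness of (a) and (c).* Take $L=1$, $\nu=2$ and $Z=\theta\,\mathbb I_2\otimes e_1e_1^*$ with $\theta>1$. The covariance
$$C=(1-1/\theta)N\,X\otimes e_1e_1^*+\mathbb I/\theta \tag{16}$$
with $X=\mathbb I_2$ shows that $\Psi(Z)\ge\theta-1-\log\theta>0$. In Corollary 1 we have $g_N(Q)=\theta\lambda_{\max}(Q)/2$ and $\psi(P)=\tau\log P$. Hence $F(Z)\to\frac12(\theta-1-\log\theta)$, in agreement with [4].

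*Sharpness of (b).* For $L\ge b+2$, choose unit vectors $v_l\in\mathbb F^2$ such that the $v_lv_l^*$ span the self-adjoint $2\times2$ matrices. Let $X=(v_l^*v_k)$, let $J$ be the projection onto its range, and put $Z=\theta J\otimes e_1e_1^*$. Again (16) gives $\Psi(Z)\ge\theta-1-\log\theta$.

On the other hand, $x^*Zx/n=\theta\,a^*Ja/L$ with $|a_l|\le1$. Equality $a^*Ja=L$ would require $a_l=v_l^*w$ and $|a_l|=1$ for all $l$. This forces $ww^*=\mathbb I_2$, which is impossible. By compactness, $F(Z)\le(1-c)\theta$ with $c>0$ independent of $N$ and $\theta$. The formula fails for large $\theta$. ∎

### C. Non-Commuting Weights

Fix $L$, and let $N_l=N$ and $\nu_l=\nu=o(N)$. Consider

$$Z=\sum_{\alpha=1}^dD_\alpha\otimes T_\alpha,\qquad z=\sum_{\alpha=1}^dD_\alpha\otimes s_\alpha ,$$

with $d$ fixed. The weights $D_\alpha$ and inner matrices $T_\alpha$ are Hermitian and uniformly bounded, of sizes $L\nu$ and $N$. If $b=1$, the sum $Z$ is assumed real. The joint moments of the $T_\alpha$ converge to those of self-adjoint operators $s_\alpha$, which generate a unital C\*-algebra $\mathcal A$ with faithful trace $\varphi$.

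The algebra $\mathcal A\subset B(H)$ is *exact* if its inclusion is a pointwise norm limit of compositions $\mathcal A\to\mathbb C^{k\times k}\to B(H)$ of unital completely positive maps. Free semicircular families and free Haar unitaries generate exact algebras [21]. We extend $\tau$ and $\mathcal E$ by means of $\varphi$, allow complex Hermitian $\Lambda$, and set

$$\Psi(z)=\inf_{\Lambda\succ z}\{\tau(\Lambda)-1-\tau\log(\Lambda-z)\}.$$

**Theorem 3 (Non-Commuting Weights).** *If $\mathcal A$ is exact, then $F(Z)\ge\Psi(z)-o(1)$. Suppose also that there are no outliers, in the sense that*
$$\lambda_{\max}(Z-\Lambda)\le\lambda_{\max}(z-\Lambda)+o(1)$$
*for every bounded sequence $\Lambda$. Then $F(Z)$ and $\Psi(Z)$ both equal $\Psi(z)+o(1)$.*

*Proof.* Fix $\epsilon\in(0,\frac12)$. Choose maps $\Theta:\mathcal A\to\mathbb C^{k\times k}$ and $\Xi:\mathbb C^{k\times k}\to B(H)$ as above, independent of $N$, such that
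$$\sum_\alpha\|D_\alpha\|\,\|\Xi\Theta(s_\alpha)-s_\alpha\|<\epsilon$$
for all weights within the given bound.

Completely positive maps into $\mathbb C^{k\times k}$ correspond to positive functionals on $\mathcal A^{k\times k}$. This algebra acts faithfully on $L^2(\mathcal A,\varphi)^k$, so finite sums of vector functionals are weak-\* dense among them. After approximation and renormalization we may assume
$$\Theta(a)_{ij}=\sum_q\varphi(p_{qi}^*\,a\,p_{qj})$$
for finitely many polynomials $p_{qi}$ in the $s_\alpha$.

Put $z'=\sum_\alpha D_\alpha\otimes\Theta(s_\alpha)+2\epsilon\mathbb I$. Applying $\Xi$ shows that $\Lambda\succ z'$ implies $\Lambda-z\succeq\epsilon\mathbb I$. On the domain $\Lambda\succ z'$, minimize

$$\tau(\Lambda)-(1-\epsilon)\,\tau\log(\Lambda-z)-\epsilon\,\tau\log(\Lambda-z').$$

The objective diverges at infinity and, since $z'$ is a finite matrix, at the boundary. At the minimizer,

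$$(1-\epsilon)\,\mathcal Ec_1+\epsilon\,\mathcal Ec_2=\mathbb I,\qquad c_1=(\Lambda-z)^{-1},\quad c_2=(\Lambda-z')^{-1}. \tag{17}$$

These objects are bounded independently of $N$. First, $c_1\preceq\mathbb I/\epsilon$. Next, on matrices of size $L\nu k$ the map $\mathcal E$ is an average of $Lk^2$ unitary conjugations, one of which is the identity. Hence $c_2\preceq Lk^2\,\mathcal Ec_2\preceq(Lk^2/\epsilon)\mathbb I$. Finally, multiplying (17) by $\Lambda$ gives
$$\Lambda=\mathbb I+(1-\epsilon)\mathcal E(zc_1)+\epsilon\,\mathcal E(z'c_2).$$

Write $c_2$ as a $k\times k$ array of blocks $c_{2,ij}$ and define

$$c=(1-\epsilon)c_1+\frac\epsilon k\sum_{q,i,j}c_{2,ij}\otimes p_{qi}p_{qj}^*. \tag{18}$$

The second term is positive. Its trace against $D\otimes a$ is $\epsilon\,\tau(c_2(D\otimes\Theta(a)))$. So (17) yields $\mathcal Ec=\mathbb I$ and
$$\tau((\Lambda-z)c)=1+2\epsilon^2\tau c_2\le1+2\epsilon.$$
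With $v=\tau(\Lambda)-1-\tau\log(\Lambda-z)$ we obtain

$$v-4\epsilon\le\tau(zc)+\tau\log\big((1-\epsilon)c_1\big)\le\tau(zc)+\tau\log c\le\Psi(z)\le v. \tag{19}$$

The third inequality is weak duality. It uses $\tau\log a+\tau\log c\le\tau(ac)-1$ for positive invertible $a$, which follows from multiplicativity of the Fuglede–Kadison determinant.

We now transfer $c$ to matrices. In (18), evaluate the polynomials at the $T_\alpha$ and replace $c_1$ by $c_{1/\epsilon}(\Lambda-Z)$. The result $C$ is bounded and satisfies $C\succeq(1-\epsilon)c_{1/\epsilon}(\Lambda-Z)$.

Approximate $c_{1/\epsilon}$ and its logarithm by polynomials. Every expression below then becomes a fixed finite sum of joint moments with bounded coefficients. Hence

$$\|\mathcal EC-\mathbb I\|\to0,\quad\tau(ZC)-\tau(zc)\to0,\quad\tau\log c_{1/\epsilon}(\Lambda-Z)-\tau\log c_1\to0.$$

Conjugate $C$ by $(\mathcal EC)^{-1/2}$. If $b=1$, take its real part, which does not decrease $\tau\log C$. By (19),

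$$\Psi_\kappa(Z,\mathbb I)\ge\Psi(z)-4\epsilon-o(1), \tag{20}$$

where $\kappa$ does not depend on $N$, and both $\kappa$ and the error are uniform over bounded weights. Now (10) gives the lower bound.

Without outliers, $\Lambda-Z\succeq(\epsilon-o(1))\mathbb I$. By (6) and (19), $\Psi(Z)\le v+o(1)\le\Psi(z)+4\epsilon+o(1)$. Then (13) completes the proof. ∎

For Gaussian inner matrices this gives a Cramér-type theorem and a closed-form ground state. Let $L=1$ and $\nu=o(N)$. Let the $T_\alpha$ be independent GOE ($b=1$) or GUE ($b=2$) matrices with limiting spectrum $[-2,2]$. For tuples $D,X$ of self-adjoint $\nu\times\nu$ matrices over $\mathbb F$, put
$$\langle D,X\rangle=\sum_\alpha\tau(D_\alpha X_\alpha),\qquad\Psi^*(X)=\sup_D\{\langle D,X\rangle-\Psi(z)\}.$$

**Corollary 2 (Gaussian Inner Matrices).** *Almost surely, the following hold.*

*(i) $F(Z)-\Psi(z)\to0$ uniformly over bounded weights.*

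*(ii) For Hamiltonians (2) with $A_\alpha=\mathbb I\otimes T_\alpha$ and bounded $K$,*
$$F(\mathcal H)=\sup_X\{f(X)-\Psi^*(X)\}+o(1).$$

*(iii) For bounded weights,*
$$\max_{x\in\operatorname{supp}\mu}\frac{x^*Zx}{n}=2\,\tau\Big[\Big(\sum_\alpha D_\alpha^2\Big)^{1/2}\Big]+o(1).$$

*Proof.* (i) By [22], the norm of a deterministic polynomial of bounded degree in the $T_\alpha$, with matrix coefficients of size $e^{o(N)}$, is almost surely $1+o(1)$ times its semicircular counterpart. Applied after a positive shift, this excludes outliers for the countably many deterministic sequences $\Lambda$ needed above. Theorem 3 thus applies to every deterministic bounded sequence of weights. So the medians of $F(Z)-\Psi(z)$ tend to zero uniformly.

The function $F(Z)$ is $O(\nu^{-1/2})$-Lipschitz in the $T_\alpha$ for the Frobenius norm. Deviations of size $\epsilon$ therefore have probability at most $2e^{-c\epsilon^2N\nu}$. An $\epsilon$-net of weights has $e^{O(\nu^2)}$ elements. A union bound and the Borel–Cantelli lemma finish the proof.

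(ii) The norms of the $A_\alpha$ are bounded and can be absorbed in $K$. Let $\Psi_K^*$ be the supremum restricted to $\|D_\alpha\|\le K$. Since $\Psi(z)$ is convex in $D$, this is the infimal convolution of $\Psi^*$ with $K\sum_\alpha\|\cdot\|_1$. By the Lipschitz bound on $f$, $\sup(f-\Psi^*_K)=\sup(f-\Psi^*)$.

For the upper bound, cover the range of $(\mathcal E(A_\alpha xx^*))_\alpha$ by $e^{O(\nu^2)}=e^{o(n)}$ small operator norm balls. Apply Chernoff's bound and (i) to each ball.

For the lower bound, fix $X$. Maximizing over $0\prec C\preceq\kappa\mathbb I$ with $\mathcal EC=\mathbb I$, the minimax theorem gives
$$\sup_C\Big\{\tau\log C-K\sum_\alpha\|\mathcal E(A_\alpha C)-X_\alpha\|_1\Big\}=\min_{\|D_\alpha\|\le K}\{\Psi_\kappa(Z,\mathbb I)-\langle D,X\rangle\}.$$
By (20) this is at least $-\Psi_K^*(X)-4\epsilon-o(1)$, uniformly in $X$. Now apply (10).

(iii) A ball of radius $\eta\sqrt n$, $\eta\le1$, centered on the support of $\mu$ has measure at least $(\eta/3)^{bn}$. Hence $F(\theta Z)/\theta$ tends to the maximum as $\theta\to\infty$, uniformly in $N$. Likewise $\Psi(\theta z)/\theta\to\inf_{\Lambda\succ z}\tau(\Lambda)$ uniformly. For this, shift $\Lambda$ by $\mathbb I/\theta$ in one direction and use $\log\lambda\le\lambda-1$ in the other.

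By Lehner's formula [23], $\Lambda\succ z$ holds exactly when $\Lambda\succ P^{-1}+\sum_\alpha D_\alpha PD_\alpha$ for some $P\succ0$. Minimizing the trace of the right side over $P$ gives the claim. ∎

### D. Linear Rank

An *instance* consists of rational positive semidefinite $M\times M$ matrices $a_i$ and integers $r_i\ge0$. For $N=Mk$, let $W_i$ be disjoint blocks of $r_ik$ columns of one Haar matrix $U$. The modified HCIZ integral of [1] then has the exponent

$$J_k=\frac1{N^2}\log\int\exp\Big\{-N\sum_i\operatorname{tr}\big(W_i^*(a_i\otimes\mathbb I_k)W_i\big)\Big\}\,dU .$$

With only $o(N)$ columns, Theorem 2(c) would evaluate this integral by (7).

**Theorem 4 (Uncomputability).** *Fix a rational $\varepsilon\in(0,1)$ and either field. No algorithm, given an instance with $\sum_ir_i\le\varepsilon M$, always returns a number within distance $1$ of the interval $[\liminf J_k,\limsup J_k]$.*

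The size $M$ and the norms of the $a_i$ are part of the input.

*Proof.* We use MIP\*=RE [15] in its synchronous form, see also [16], [24]. From a Turing machine one can compute finite sets of questions $q$ and answers $a$, a distribution $\omega$ on pairs of questions, and a set $\mathcal L$ of losing pairs $((q,a),(q',a'))$ with $\omega(q,q')>0$. A strategy consists of projections $p_{q,a}$ of any finite dimension with $\sum_ap_{q,a}=\mathbb I$. Its loss is
$$\sum_{\mathcal L}\omega(q,q')\,\tau(p_{q,a}p_{q',a'}).$$
If the machine halts, some strategy has loss zero. Otherwise every strategy has loss at least $1/2$.

*Construction.* Let $s$ be the number of indices $i=(q,a)$. Call distinct indices adjacent if they share their question or form a losing pair in either order.

Take $M_0\ge\max(s^2,s/\varepsilon)$, and reserve one coordinate of $\mathbb R^{M_0}$ for every vertex and every edge. Let $\xi_i$ be the normalized indicator vector of $i$ and its incident edges. For $i\neq j$, the inner product $\xi_i^*\xi_j$ is at least $1/s$ if they are adjacent, and zero otherwise.

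Call $(r_i)$ admissible if $7s\le\sum_ar_{q,a}\le8s$ for every $q$, and $r_i=0$ whenever $(i,i)\in\mathcal L$. For an integer $\theta\ge1$, set
$$M=8sM_0,\qquad a_i=\theta M_0\,(\mathbb I-\xi_i\xi_i^*\otimes\mathbb I_{8s}).$$
These matrices are rational, and $\sum_ir_i\le\varepsilon M$. With $t=8sk$ the integrand is $e^{-\theta N^2\Delta(U)}$, where

$$\Delta(U)=\frac1t\sum_i\|(\mathbb I-\xi_i\xi_i^*\otimes\mathbb I_t)W_i\|_F^2 .$$

*The machine halts.* Take a strategy with loss zero. By doubling its dimension we may assume it is real, of dimension $t_0$. The choice $r_i=\lfloor8s\,\tau(p_i)\rfloor$ is admissible.

Adjacent projections are orthogonal. So if $t_0$ divides $k$, the spaces $\xi_i\otimes\operatorname{ran}(p_i\otimes\mathbb I_{t/t_0})$ are mutually orthogonal and have dimension at least $r_ik$. Choosing $W_i$ inside them gives $\Delta=0$. For general $k$, a direct sum with an arbitrary remainder gives $\min\Delta=O(1/k)$.

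The function $\Delta$ is $2s$-Lipschitz in operator norm. A ball of radius $1/\theta$ in that norm has Haar measure at least $(3\theta)^{-2N^2}$. Therefore

$$\liminf J_k\ge-2s-2\log(3\theta). \tag{21}$$

*The machine does not halt.* Take any admissible $(r_i)$, any $k$ and any $U$, and put $\eta=\sqrt{t\Delta(U)}$. Let $S_i$ be an isometric polar factor of the $t\times r_ik$ matrix $(\xi_i^*\otimes\mathbb I)W_i$. The singular values $\sigma\le1$ of this matrix satisfy $\sum(1-\sigma)^2\le\sum(1-\sigma^2)\le\eta^2$. Hence
$$\|W_i-\xi_i\otimes S_i\|_F\le2\eta.$$
Since $W_i^*W_j=0$, adjacent indices satisfy $\|S_i^*S_j\|_F\le4s\eta$.

For each $q$, the matrix $S_q=[S_{q,a}]_a$ has at most $t$ columns, and $\|S_q^*S_q-\mathbb I\|_F\le4s^2\eta$. It is therefore within Frobenius distance $4s^2\eta$ of an isometry $[S'_{q,a}]_a$. Adjacent indices now satisfy $\|S_i'^*S_j'\|_F\le12s^2\eta$.

For fixed $q$, the projections $S'_{q,a}S_{q,a}'^*$ are orthogonal and cover at least $7/8$ of the dimension. Adding the remainder to one answer yields a strategy, whose loss is at most $144s^6\Delta+1/4$. This loss is at least $1/2$, so $\Delta\ge1/(576s^6)$ and

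$$J_k\le-\theta/(576s^6). \tag{22}$$

Choose $\theta$ so that the right side of (21) exceeds that of (22) by more than $3$. Running the supposed algorithm on the finitely many admissible $(r_i)$ and taking the largest output would decide the halting problem. ∎

## V. Conclusion

At sublinear rank, the exponent of a coupled spherical integral with bounded coupling is the optimum of a condensate energy plus an operator valued bulk term. The R-transform formula postulated in [1] holds at all temperatures for two rank-one integrals. For more spheres or higher rank it holds under the conditions of Theorems 2 and 3, and outliers can break it. At linear rank, column-dependent inner matrices make the exponent uncomputable. Open questions are the optimal error in Theorem 1 and whether exactness is needed in Theorem 3.
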